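# Joint Interventional Distributions from Single-Variable Interventions When the Additive Scale Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Kekić et al. (2025) showed that observational data and single-variable experiments determine the mean effect of a joint intervention when confounded contributions add up on the scale of the recorded outcome. They left open whether this survives a nonlinear link. We prove that it does, for an unknown monotone link and for the entire joint interventional distribution. The noise law is unknown, and hidden confounders may modify the effect of every action. We require light tails and an arbitrarily small Gaussian component in the noise, but no genericity, completeness or instrument. The key is a rigidity theorem: two different Gaussian-smoothed distributions of this kind determine their latent scale up to an affine map. We also prove identification for generalized additive and proportional hazards models. Counterexamples show that identification fails for merely analytic noise, non-monotone links and binary outcomes.

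## 1 Introduction

Treatments are usually tested one at a time and then used together. Predicting their combined effect requires an assumption about how they combine. Kekić et al. (2025) showed that one sufficient assumption is

$$Y=\sum_{k=1}^K f_k(A_k,C_k)+U,$$

where each action $A_k$ has its own hidden confounder $C_k$.

This assumption depends on how the outcome is measured. Suppose several drugs act additively on a physiological quantity, and a trial records a saturating biomarker of it. The recorded outcome is then not additive, and the transformation that would make it so is unknown. *Is it enough that the contributions add up on some scale?*

The difficulty is that an experiment changes the latent distribution by an unknown random amount. A change in the shape of the outcome distribution may come from a curved link or from heterogeneous effects, and the two explanations predict different joint effects. We show that a Gaussian component in the noise separates them.

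Our contributions are:

1. Identification of every joint interventional distribution in post-nonlinear additive models, with unknown link and unknown noise law (Theorem 1).
2. A rigidity theorem that recovers the link from two distributions, with no location or scale relation between them (Theorem 2).
3. Identification in generalized additive models with continuous actions (Theorem 3), and in proportional hazards models with confounded frailties (Theorem 4).
4. Three counterexamples that delimit these results, and a uniformly consistent estimator for Gaussian noise.

Post-nonlinear and generalized additive models are the two classes that Kekić et al. proposed as candidates for extending their theorem.

## 2 Problem Statement

### 2.1 Background and Notation

We write $*$ for convolution, $\Phi$ for the standard normal distribution function, and $\bar F=1-F$. A law has a *Gaussian component* if it is the law of $\sigma N+W$, where $\sigma>0$ and $N$ is standard normal and independent of $W$. A law $\nu$ is *thin* if $\int e^{\theta t^2}\nu(dt)<\infty$ for all $\theta$. Compactly supported laws are thin, and so are convolutions of thin laws.

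### 2.2 Setting

We consider structural causal models of the form

$$A_k:=g_k(A_1,\dots,A_{k-1},C_k,V_k),\qquad S:=\sum_{k=1}^K f_k(A_k,C_k)+U,\qquad Y:=h(S).\tag{1}$$

The variables $U,C_1,\dots,C_K,V_1,\dots,V_K$ are independent. Actions and confounders take values in standard Borel spaces, so they may be discrete or continuous. Only $\mathbf A=(A_1,\dots,A_K)$ and $Y$ are observed. All mechanisms and all exogenous laws are unknown.

In *regime* $I\subseteq\{1,\dots,K\}$, each $A_k$ with $k\in I$ is replaced by an independent draw from a fixed law $\pi_k$. We know the law of $(\mathbf A,Y)$ in the *training regimes* $|I|\le1$, and we abbreviate $\{j\}$ to $j$. The targets are the distribution functions

$$H_I^a(y)=P\big(Y\le y\mid \mathrm{do}(a_I),\,a_{I^c}\big).$$

For $I=\{1,\dots,K\}$ this is the joint interventional distribution.

Let $\mu_I^a$ be the law of $S$ given $\mathbf A=a$ in regime $I$, with distribution function $F_I^a$ and characteristic function $\chi_I^a$. Let $\eta$ be the law of $U$. Let $\alpha_k^{\rm int}(a)$ be the law of $f_k(a_k,C_k)$, and let $\alpha_k^{\rm obs}(a)$ be its observational conditional law given $A_1=a_1,\dots,A_k=a_k$.

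**Identifiability.** A target is *identified* in a model class if every model of the class with the true training distributions gives it the same value for almost every $a$. A hypothesis that "some two" training laws have a property must still hold after any null set of action values is discarded.

## 3 Related Work

Nonparametric identification from several experiments is characterized by Lee et al. (2019), and it fails in our setting. Saengkyongam and Silva (2020) identify joint means when every equation has additive Gaussian noise, so hidden variables cannot modify effects. Jeunen et al. (2022) and Elahi et al. (2024) study other designs in that class. Bravo-Hermsdorff et al. (2023) assume a factorization of the observed densities.

Our starting point is Kekić et al. (2025), who treat (1) with $h$ equal to the identity. Lemma 1 below is the distributional form of their decomposition. Their theorem concerns means and allows general noise. Example 1 shows that general noise cannot be allowed when the link is unknown.

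The closest extrapolation result with an unknown link is that of von Kügelgen et al. (2025). They allow vector outcomes, but their latent law is Gaussian and each perturbation shifts it deterministically. Kivva et al. (2022) identify latent Gaussian mixtures under piecewise affine decoders. We treat scalar outcomes, with nonparametric links and nonparametric effect distributions.

Classical results on unknown links let the regressors move the location of the latent variable (Horowitz, 1996; Horowitz and Mammen, 2007; Zhang and Hyvärinen, 2009), or its location and scale (Kloodt, 2020). In the mixed proportional hazards model, Elbers and Ridder (1982) assume that frailty is independent of the regressors. Confounding in (1) violates these conditions.

Our use of common right factors of entire functions follows the idea of Eremenko and Rubel (1996). We know of no earlier application of it to link functions.

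## 4 General Non-Identifiability

The following examples share one construction. Let $K=2$ and $C_k=(B_k,Z_k)$, where $B_k$ is a fair coin independent of the real variable $Z_k$. Set $A_k:=B_k$ and $f_k=Z_k\mathbf 1\{A_k\ne B_k\}$, and let $\pi_k$ be uniform.

For every $a$, the law $\mu_I^a$ is the equal mixture, over $J\subseteq I$, of the laws of $U+\sum_{k\in J}Z_k$. The training data therefore amount to the laws of

$$h(U),\qquad h(U+Z_1),\qquad h(U+Z_2).$$

Given these, the target amounts to the law of $h(U+Z_1+Z_2)$.

**Example 1 (Analytic noise is not enough).** Let $U$ be standard normal, let each $Z_k$ be uniform on $\{1,2\}$, and let $h$ be continuous and strictly increasing. Let $F_1$ and $F_2$ be the distribution functions of $U+Z_1$ and $U+Z_1+Z_2$.

The map $\tau=\Phi^{-1}\circ F_1$ is an analytic diffeomorphism of $\mathbb R$ with $x-2<\tau(x)<x-1$. The quotient $\mathbb R/\tau$ is a compact connected analytic curve, hence analytically diffeomorphic to $\mathbb R/\mathbb Z$ (Morrey, 1958). Lifting gives an increasing analytic diffeomorphism $\varphi$ that solves Abel's equation $\varphi\circ\tau=\varphi-1$. It satisfies $|\varphi(x)|\le|x|+O(1)$.

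Define a second model by $\tilde U=\varphi(U)$, $\tilde Z_k=1$ and $\tilde h=h\circ\varphi^{-1}$. Its noise is sub-Gaussian, with a positive real-analytic density. The variable $\varphi^{-1}(\tilde U+n)$ has distribution function $\Phi\circ\tau^n$, so the training data agree.

The targets agree only if $F_2=F_1\circ\tau$, that is, only if $(F_1,F_2)=(\Phi,F_1)\circ\tau$. Theorem 2 would then make $\tau$ affine and $F_1$ Gaussian, which is false. Since Gaussian smoothing is injective, the joint means also differ for some link $h=\Phi(\cdot-t)$.

**Example 2 (Non-monotone links).** Take $U$ standard normal, $h(x)=x^2$, $Z_1=1$, and either $Z_2=1$ or $Z_2=-1$. The training data agree, while $\mathbb E(U+Z_1+Z_2)^2$ is $5$ or $1$. Kolmogorov–Arnold mechanisms thus fail already with one known outer function.

**Example 3 (Binary outcomes).** Let $h(x)=\mathbf 1\{x>0\}$, and let $U$ have any known law with full support. This includes probit and logistic models. Put $\Gamma(x)=P(x+U>0)$.

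An identity $\Gamma(\cdot+1)=b+c\Gamma$ would force $b=0$ and $c=1$ by taking limits, contradicting strict monotonicity. Hence $1$, $\Gamma$ and $\Gamma(\cdot+1)$ are linearly independent. Some signed measure on three points therefore annihilates the first two but not the third. Use its normalized positive and negative parts as two laws for $Z_1$, with $Z_2=1$. The training data agree and the joint means differ.

## 5 Assumptions

**Assumption 1 (Overlap).** The laws of $\mathbf A$ in all regimes have the same null sets.

**Assumption 2 (Post-Nonlinear Outcome).** The link $h:\mathbb R\to\mathbb R$ is nondecreasing and takes infinitely many values on some bounded interval. The noise law $\eta$ has a Gaussian component.

**Assumption 3 (Tails).** We have $\mathbb Ee^{\lambda U}<\infty$ for all real $\lambda$. The laws $\alpha_k^{\rm obs}(a)$ and $\alpha_k^{\rm int}(a)$ are thin for almost every $a$.

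Assumption 1 is a measure-theoretic form of the support assumption of Kekić et al.

Assumption 2 excludes the three examples. The link may jump and may have flat parts, so detection limits and top-coding are covered. The Gaussian variance is unknown and may be arbitrarily small.

The condition on the contributions in Assumption 3 holds whenever each $f_k(a_k,\cdot)$ is bounded. The admissible noise laws include all finite Gaussian mixtures and are weakly dense among all laws on $\mathbb R$.

## 6 Theoretical Results

### 6.1 Identifiability of the Joint Interventional Distribution

**Theorem 1 (Identifiability).** In the class of models (1) satisfying Assumptions 1–3, observational data and single-variable interventions identify $H_I^a$ for every $I$. In particular, they identify $\mathbb E[Y\mid\mathrm{do}(a_1,\dots,a_K)]$ whenever it exists.

If $Y$ and $\mathbf A$ are dependent in the observational regime, that regime alone identifies $h$ at its continuity points, up to an increasing affine change of its argument.

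The theorem holds for every model in the class. Neither the graph nor the causal order of the actions needs to be known.

*Proof sketch.* Given the actions, the confounders are independent. For $I\neq\emptyset$ this yields

$$\chi_I^a\,(\chi_\emptyset^a)^{|I|-1}=\prod_{j\in I}\chi_j^a.\tag{2}$$

If two models share their training distributions, their latent training laws are related by one increasing map $\varphi$. If no experiment changes the latent law at $a$, then (2) shows that no joint intervention does. Otherwise Theorem 2 forces $\varphi$ to be affine, and affine maps preserve (2). Appendix A gives the full proof.

### 6.2 Rigidity of the Latent Scale

An unknown increasing link preserves the curve $x\mapsto(F_0(x),F_1(x))$, known as the P–P plot. We show that this curve determines its own parametrization, apart from one exceptional type of tail behavior.

**Definition 1.** A pair $(F_0,F_1)$ is *tied* if there are an integer $m\ge1$ and a function $\psi$ holomorphic near $0$ such that $\bar F_1(x)=\psi\big(\bar F_0(x)^{1/m}\big)$ for all large $x$.

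**Theorem 2 (Rigidity).**

(a) Let $F_0,F_1,\tilde F_0,\tilde F_1$ be distribution functions of laws with Gaussian components. If $F_i=\tilde F_i\circ\varphi$ on $\mathbb R$ for $i=0,1$, then $\varphi$ is affine or $(F_0,F_1)$ is tied.

(b) Let $\eta$ have a Gaussian component and all exponential moments, and let $\nu_0\ne\nu_1$ be thin. Then the distribution functions of $\eta*\nu_0$ and $\eta*\nu_1$ are not tied.

Thinness cannot be weakened to sub-Gaussianity here. The maximum of $n$ independent standard normals is their mean plus an independent sub-Gaussian variable, so $\Phi^n$ has a Gaussian component. The pairs $(\Phi,\Phi^2)$ and $(\Phi^2,\Phi^4)$ have the same P–P plot but are not affinely related.

Part (a) has no tail condition, which gives the following extension.

**Proposition 1 (Arbitrary Tails).** Suppose that some two training laws $\mu_J^a$ are not tied, and that for almost every $a$ the function $\chi_\emptyset^a$ vanishes on no interval. Then every $H_I^a$ is identified in the class defined by Assumptions 1 and 2 alone.

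For example, two different Gaussian laws are never tied. A tie gives $\log\bar F_1=r\log\bar F_0+O(1)$ for some $r>0$, whereas $\log\bar F_i(x)=-(x-b_i)^2/(2\sigma_i^2)-\log x+O(1)$. Comparing terms forces $r=1$ and $F_0=F_1$.

### 6.3 Generalized Additive Models

In a generalized additive model the noise enters after the link:

$$Y:=h(S)+\varepsilon.\tag{3}$$

Here $\varepsilon$ is independent and centered Gaussian, with unknown and possibly zero variance. The inner noise $U$ may vanish. Discrete actions then do not suffice: with $U=0$ and $Z_k=1$ in Section 4, the value $h(2)$ is never seen. Continuous actions can replace the Gaussian component.

**Assumption 4 (Continuous Actions).**

- The link $h$ is continuous and strictly increasing. The support of $U$ is a compact interval, possibly a point.
- The support of $\mathbf A$ is a product of nondegenerate intervals, and the causal order in (1) is given.
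- The laws $\alpha_k^{\rm obs}(a)$ and $\alpha_k^{\rm int}(a)$ are weakly continuous in $a$. Both have support $[\ell_k(a_k),m_k(a_k)]$, where $\ell_k\le m_k$ are continuous.
- The function $m_K$ and at least one other $m_j$ are constant on no interval.

The last two items hold in a familiar situation. It suffices that each $C_k$ has a compact interval as support, each $f_k$ is continuous, each $A_k$ has a positive continuous density given its parents, and $f_K$ and $f_j$ increase strictly in their actions.

**Theorem 3.** In the class of models (3) satisfying Assumptions 1 and 4, every $H_I^a$ is identified.

The proof, in Appendix B, reads part of the link from the upper endpoints of the supports. Titchmarsh's convolution theorem then determines the rest.

### 6.4 Proportional Hazards Models

For a survival time, consider

$$P(Y>y\mid\mathbf A,\mathbf C)=\exp\Big(-\Lambda(y)\,e^{\sum_kf_k(A_k,C_k)}\Big).\tag{4}$$

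The baseline $\Lambda$ is an unknown increasing bijection of $[0,\infty)$, and each $f_k(a_k,\cdot)$ is bounded. This is a post-nonlinear model with extreme-value noise, which has no Gaussian component.

**Theorem 4.** Suppose that some two training survival curves $\bar H_J^a$ satisfy no nonzero polynomial identity. Then, among models (4) satisfying Assumption 1, every $H_I^a$ is identified, and $\Lambda$ is identified up to a constant factor.

The hypothesis concerns observed distributions only. It holds whenever the lower endpoint of the support of $\sum_kf_k$ given $\mathbf A$ is not almost surely confined to a countable set. Both statements are proved in Appendix C.

## 7 Estimation

Let the actions be finite-valued, $U\sim\mathcal N(0,\sigma^2)$ and $|f_k|\le\beta\sigma$ with $\beta$ known. Let $h$ be continuous and strictly increasing. We absorb $\sigma$ into $h$ and fix $a$.

Let $\Theta$ be the set of tuples $\theta=(\alpha_k^{\rm obs},\alpha_k^{\rm int})_{k\le K}$ of laws on $[-\beta,\beta]$. Each $\theta$ defines distribution functions $F_I^\theta$ by Lemma 1, and P–P curves $R_I^\theta=F_I^\theta\circ(F_\emptyset^\theta)^{-1}$. Given empirical distribution functions $\hat H_J$ at $a$, choose

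$$\hat\theta\in\arg\min_{\theta\in\Theta}\ \max_j\big\|\hat H_j-R_j^\theta\circ\hat H_\emptyset\big\|_\infty$$

and predict $R_I^{\hat\theta}\circ\hat H_\emptyset$. The fit uses only the ranks of the outcomes.

**Proposition 2.** There is a function $\Omega$, depending only on $K$ and $\beta$, with $\Omega(t)\to0$ as $t\to0$, for which the following holds. If every training regime has at least $n$ samples with $\mathbf A=a$, then with probability at least $1-2(K+1)e^{-2nt^2}$,

$$\max_I\big\|R_I^{\hat\theta}\circ\hat H_\emptyset-H_I^a\big\|_\infty\le\Omega(t).$$

The proof is in Appendix D.

## 8 Discussion and Outlook

Single-variable experiments can determine joint effects without knowledge of the scale on which effects add. That scale can be recovered from a Gaussian component in the noise, from continuous actions with bounded contributions, or from proportional hazards.

Three limitations remain. First, $\Omega$ comes from a compactness argument. We prove no explicit rate and report no experiments, and because the proof uses analytic continuation, the worst-case rate may be slow. Second, our conditions are sufficient but not known to be necessary. In particular, we do not know whether the first statement of Theorem 1 holds for all sub-Gaussian contributions. Third, the outcome is scalar. Uniformization has no counterpart in several complex variables, so vector outcomes would need a different argument.

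## A Proofs of Theorems 1 and 2 and Proposition 1

### A.1 Classical Facts

For an entire function $G$, write $\|G\|_r=\max_{|z|=r}|G(z)|$. Its *order* is $\limsup_{r\to\infty}\log\log\|G\|_r/\log r$. In (F1)–(F3), $G$ and $u$ are nonconstant entire functions.

**(F1) Pólya (1926).** If $u(0)=0$, then $\|G\circ u\|_r\ge\|G\|_{c\|u\|_{r/2}}$ for an absolute constant $c>0$. Consequently, for any $u$, if $G\circ u$ has finite order, then $u$ is a polynomial or $G$ has order zero.

**(F2) Wiman** (Titchmarsh, 1939, Ch. VIII). If $G$ has order less than $1/2$, then $\limsup_{r\to\infty}\min_{|z|=r}|G(z)|=\infty$.

**(F3) Denjoy–Carleman–Ahlfors** (Nevanlinna, 1970). If $G$ has two different finite limits along paths to infinity, its order is at least $1$.

**(F4)** Let $p\in\{1,2\}$ and $\delta>0$. If $\Psi$ is entire, $|\Psi(z)|\le e^{o(|z|^p)}$, and $|\Psi(x)|\le e^{-\delta x^p}$ for large positive $x$, then $\Psi\equiv0$.

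To see (F4), multiply $\Psi(\omega z)$ over all $2p$-th roots of unity $\omega$. The product tends to $0$ along $2p$ equally spaced rays. By the Phragmén–Lindelöf theorem for sectors of opening $\pi/p$ (Titchmarsh, 1939, §5.62), it is bounded. It is therefore constant, and hence zero.

### A.2 Lemmas

**Lemma 1.** For every $I$ and almost every $a$, the law $\mu_I^a$ is the convolution of $\eta$, the laws $\alpha_k^{\rm int}(a)$ for $k\in I$, and the laws $\alpha_k^{\rm obs}(a)$ for $k\notin I$. In particular, (2) holds.

*Proof.* Let $q_k$ be the conditional law of $A_k$ given its parents. Disintegrate

$$P(dc_k)\,q_k(da_k\mid a_{<k},c_k)=\bar q_k(da_k\mid a_{<k})\,\rho_k(dc_k\mid a_{\le k}).$$

The law of $(\mathbf A,\mathbf C)$ in regime $I$ is the product of these kernels for $k\notin I$ and of $\pi_k(da_k)P(dc_k)$ for $k\in I$. Each $c_k$ occurs in only one factor. Given $\mathbf A=a$, the confounders are therefore independent, with laws $\rho_k$ for $k\notin I$ and $P(dc_k)$ for $k\in I$. The noise $U$ is independent of $(\mathbf A,\mathbf C)$. This gives the convolution, and (2) follows by counting factors. ∎

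**Lemma 2 (Common Factor).** Let $F,\tilde F:\mathbb C\to\mathbb C^2$ be nonconstant and holomorphic. Suppose that $F=\tilde F\circ\varphi$ on $\mathbb R$ for a real-analytic diffeomorphism $\varphi$. Then there are entire functions $u,\tilde u$ and a holomorphic map $G=(G_0,G_1):\mathbb C\to\mathbb C^2$ such that

$$F=G\circ u\ \text{ and }\ \tilde F=G\circ\tilde u\ \text{ on }\mathbb C,\qquad u=\tilde u\circ\varphi\ \text{ on }\mathbb R.$$

*Proof.* We use the classical space of branches (Weyl, 1964, Ch. I). A *branch* is an injective holomorphic germ $\gamma:(\mathbb C,0)\to\mathbb C^2$, taken up to reparametrization. The branches form a Hausdorff complex manifold of dimension one, in which $\gamma$ supplies a chart around its own branch. The centre map $\kappa(\gamma)=\gamma(0)$ is holomorphic. Every nonconstant holomorphic germ into $\mathbb C^2$ factors through a unique branch with the same centre.

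Assigning to $z$ the branch of $F$ at $z$ gives a holomorphic map $F^\sharp$ with $\kappa\circ F^\sharp=F$. Define $\tilde F^\sharp$ likewise. The identity $F=\tilde F\circ\varphi$ extends to a complex neighborhood of each real point, so $F^\sharp=\tilde F^\sharp\circ\varphi$ on $\mathbb R$. Both maps therefore take values in one connected component $X$.

The surface $X$ is not compact, because $\kappa$ is nonconstant on it. Its universal cover is not the disc, because $F^\sharp$ would lift to a bounded nonconstant entire function. By uniformization there is a holomorphic covering $p:\mathbb C\to X$.

Lift $F^\sharp$ and $\tilde F^\sharp$ to entire functions $u$ and $\tilde u$, choosing $\tilde u(\varphi(0))=u(0)$. Uniqueness of lifts gives $u=\tilde u\circ\varphi$ on $\mathbb R$. Set $G=\kappa\circ p$. ∎

### A.3 Proof of Theorem 2

**Part (a).** Each of the four distribution functions has the form $\mathbb E\,\Phi((z-W)/\sigma)$. Integrating $\Phi'$ along a vertical segment gives

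$$|\Phi(x+iy)-\Phi(x)|\le|y|\,e^{(y^2-x^2)/2}.$$

Each function is therefore entire of order at most $2$. By dominated convergence, it tends to $0$ and $1$ at the left and right ends of every horizontal line. Its derivative is positive on $\mathbb R$, so $\varphi=\tilde F_0^{-1}\circ F_0$ is a real-analytic diffeomorphism.

Apply Lemma 2 to $F=(F_0,F_1)$ and $\tilde F=(\tilde F_0,\tilde F_1)$. The functions $G_0,u,\tilde u$ are nonconstant.

*Case 1: $G_0$ does not have order zero.* By (F1), $u$ is a polynomial, of degree $n$ say. The order of $F_0$ is $n$ times that of $G_0$, so $G_0$ has order at most $2/n$. Along the paths $u(x)$, $x\to\pm\infty$, the function $G_0$ tends to $1$ and to $0$. By (F3), $n\le2$.

If $n=2$, then $F_0(z)=F_0(z_0-z)$ for some $z_0\in\mathbb C$. Letting $z\to+\infty$ along $\mathbb R$ gives $1=0$. Hence $u$ is affine. The same argument applies to $\tilde u$, so $\varphi=\tilde u^{-1}\circ u$ is affine.

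*Case 2: $G_0$ has order zero.* By (F2), $|G_0|>1$ on some circle that surrounds $u(0)$. Since $0<G_0(u(x))<1$ for real $x$, the curve $u(\mathbb R)$ stays inside this circle. Its set of limit points as $x\to+\infty$ is nonempty, compact and connected, and it lies in the discrete set $G_0^{-1}(1)$. Hence $u(x)$ converges to a point $w$.

Choose a local coordinate $\zeta$ vanishing at $w$ in which $1-G_0=\zeta^m$. For large $x$ we have $\zeta(u(x))^m=\bar F_0(x)>0$. By continuity, $\zeta(u(x))=\omega\bar F_0(x)^{1/m}$ for a fixed root of unity $\omega$. Thus $(F_0,F_1)$ is tied, with $\psi(t)=1-G_1(\zeta^{-1}(\omega t))$.

**Part (b).** Suppose that the distribution functions $F_0,F_1$ are tied. The leading term of $\psi$ gives

$$\bar F_1=c\,\bar F_0^{\,r}\big(1+O(\bar F_0^{1/m})\big)\quad\text{as }x\to\infty,\qquad c,r>0.$$

After exchanging the indices if $r<1$, there are constants $s>1$, $b$ and $c'$ such that

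$$|\bar F_1-b\bar F_0|\le c'\bar F_0^{\,s}\quad\text{on }\mathbb R.\tag{5}$$

Indeed, take $b=c$ and $s=1+1/m$ if $r=1$, and otherwise take $b=0$ and $s=\max(r,1/r)$. The bound extends from large $x$ to all $x$ because $\bar F_0$ is bounded below on left half-lines.

Let $M_i$, $N_i$ and $M_\eta$ be the moment generating functions of $F_i$, $\nu_i$ and $\eta$, so that $M_i=N_iM_\eta$. For $\lambda>0$, Fubini's theorem and Markov's inequality give

$$M_i(\lambda)=\lambda\int e^{\lambda x}\bar F_i(x)\,dx,\qquad \bar F_0(x)\le M_0(\lambda/s)\,e^{-\lambda x/s}.$$

Apply the second bound to the factor $\bar F_0^{\,s-1}$ in (5) and integrate:

$$|M_1(\lambda)-bM_0(\lambda)|\le c'M_0(\lambda/s)^{s-1}\,\lambda\int e^{\lambda x/s}\bar F_0(x)\,dx=c's\,M_0(\lambda/s)^s.$$

Write $\eta$ as the law of $\sigma N+W$. Jensen's inequality gives $(\mathbb Ee^{\lambda W/s})^s\le\mathbb Ee^{\lambda W}$. Hence

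$$M_\eta(\lambda/s)^s\le e^{-\delta\lambda^2}M_\eta(\lambda),\qquad\delta=\tfrac12\sigma^2(1-1/s)>0.$$

Dividing by $M_\eta(\lambda)$, we find that $\Psi=N_1-bN_0$ satisfies

$$|\Psi(\lambda)|\le c's\,N_0(\lambda/s)^s\,e^{-\delta\lambda^2}.$$

Since $|zt|\le\theta t^2+|z|^2/(4\theta)$ for every $\theta>0$, thinness makes each $N_i$ entire with $|N_i(z)|\le e^{o(|z|^2)}$. By (F4), $\Psi\equiv0$. Evaluating at $0$ gives $b=1$. Thus $\nu_0=\nu_1$, a contradiction. ∎

### A.4 Proof of the Main Result

*Proof of Theorem 1.* Take a second model with the same training distributions, and mark its objects with tildes. Discard a null set of action values so that Lemma 1, Assumption 3 and the equalities $H_J^a=\tilde H_J^a$ for $|J|\le1$ hold for all remaining $a$.

*Step 1: one map relates the two latent scales.* Put $x(y)=\sup\{x:h(x)\le y\}\in[-\infty,\infty]$, and define $\tilde x(y)$ likewise. The latent laws have no atoms, so $H_I^a(y)=F_I^a(x(y))$.

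The set $\mathcal X$ of finite values of $x(\cdot)$ has a finite accumulation point. To see this, let $h$ take infinitely many values on $[p,q]$. Each such value $y<h(q)$ has $x(y)\in[p,q]$. Any three attained values $y<y'<y''$ satisfy $x(y)<x(y'')$. So $\mathcal X\cap[p,q]$ is infinite.

For $|J|\le1$, the map $(\tilde F_J^a)^{-1}\circ F_J^a$ is a real-analytic diffeomorphism that sends $x(y)$ to $\tilde x(y)$. All these maps agree on $\mathcal X$, hence on $\mathbb R$. Call the common map $\varphi$, and set $\varphi(\pm\infty)=\pm\infty$. Then

$$\tilde x(y)=\varphi(x(y)),\qquad F_J^a=\tilde F_J^a\circ\varphi\quad(|J|\le1).\tag{6}$$

*Step 2: the same map relates all regimes.* Fix $a$ and omit it. We claim that $F_I=\tilde F_I\circ\varphi$ for every $I$. By Assumption 3, $\chi_\emptyset$ and $\tilde\chi_\emptyset$ are entire, so their zeros are isolated.

Suppose first that $F_j=F_\emptyset$ for all $j$. Then $\tilde F_j=\tilde F_\emptyset$ by (6). Equation (2) gives $F_I=F_\emptyset$ and $\tilde F_I=\tilde F_\emptyset$, and the claim follows.

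Otherwise $F_j\ne F_\emptyset$ for some $j$. By Lemma 1, these laws are convolutions of $\eta$ with different thin laws. Theorem 2 gives $\varphi(x)=bx+d$, so $\tilde\chi_J(t)=e^{idt}\chi_J(bt)$ for $|J|\le1$. Applying (2) in both models yields $\tilde\chi_I(t)=e^{idt}\chi_I(bt)$ wherever $\chi_\emptyset(bt)\ne0$. By continuity this holds for all $t$, which proves the claim.

*Step 3: conclusion.* For every $I$ and $y$,

$$\tilde H_I(y)=\tilde F_I\big(\varphi(x(y))\big)=F_I(x(y))=H_I(y).$$

For the statement about $h$, run Step 1 with $J=\emptyset$ only. If $Y$ and $\mathbf A$ are dependent, some two laws $\mu_\emptyset^a$ differ, and Theorem 2 makes $\varphi$ affine. By (6), the sublevel sets of $h$ and $\tilde h\circ\varphi$ have the same suprema. The two functions therefore agree at the continuity points of $h$. ∎

*Proof of Proposition 1.* Steps 1 and 3 do not use Assumption 3. Theorem 2(a), applied to an untied pair, makes $\varphi$ affine. The affine case of Step 2 needs only that $\chi_\emptyset^a$ is nonzero on a dense set. ∎

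## B Proof of Theorem 3

Take two models with the same training distributions.

*Step 1: removing the outer noise.* Given $\mathbf A=a$, the variable $h(S)$ is bounded. Hence

$$\operatorname{Var}\varepsilon=\lim_{\lambda\to\infty}2\lambda^{-2}\log\mathbb E[e^{\lambda Y}\mid\mathbf A=a],$$

which is the same in both models. After deconvolution, $h(S)$ and $\tilde h(\tilde S)$ have the same conditional training laws. By weak continuity this holds for every $a$.

Write $a=(s,t)$ with $s=a_{<K}$ and $t=a_K$. In every regime, $\mu_I^a$ has the same support $[\ell(a),m(a)]$. Here $m(s,t)=p(s)+q(t)$, where $p$ and $q$ are continuous and constant on no open set. Their ranges $P$ and $Q$ are nondegenerate intervals.

The union $D$ of all these supports is an interval, and $h(D)=\tilde h(\tilde D)$. The map $\varphi=\tilde h^{-1}\circ h$ is continuous and strictly increasing on $D$. It carries $\mu_J^a$ to $\tilde\mu_J^a$ for $|J|\le1$.

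*Step 2: the upper endpoints.* Matching endpoints gives $\varphi(p(s)+q(t))=\tilde p(s)+\tilde q(t)$. For $x,x'\in P$ and $y,y'\in Q$ it follows that

$$\varphi(x+y)+\varphi(x'+y')=\varphi(x+y')+\varphi(x'+y).$$

Taking $x'-x=y'-y$ shows that all small second differences of $\varphi$ vanish near each interior point of $P+Q$. By continuity, $\varphi$ is affine on $P+Q$. After an affine change of $\tilde S$, absorbed into $\tilde h$, we may assume that $\varphi$ is the identity there.

*Step 3: the rest of the support.* Suppose that $\varphi$ is not the identity on $D$, and let $x_0=\sup\{x\in D:\varphi(x)\ne x\}$. A point of $D$ that is at least some $m(a)$ belongs to $P+Q$, so $x_0\le\inf(P+Q)$. By continuity $\varphi(x_0)=x_0$. Thus there are points $x_n<x_0$ in $D$ with $x_n\to x_0$ and $\varphi(x_n)\ne x_n$.

The set $\{a:\ell(a)<x_0\}$ is relatively open and nonempty. We can therefore choose $(s,t)$ in it, and points $s',t'$, with $p(s')>p(s)$ and $q(t')>q(t)$.

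Work in regime $\{K\}$. Write $\mu_{st}=\mu_K^{(s,t)}$ and $\Delta_{st}=\tilde\mu_{st}-\mu_{st}$, and similarly at the other three corners. All four differences are supported in $(-\infty,x_0]$.

The support of $\Delta_{st}$ reaches $x_0$. Indeed, the distribution function $F_{st}$ is strictly increasing on $[\ell(s,t),x_0]$. For large $n$ this interval contains $x_n$ and $\varphi(x_n)$, so

$$\tilde F_{st}(\varphi(x_n))=F_{st}(x_n)\ne F_{st}(\varphi(x_n)),\qquad\varphi(x_n)\to x_0.$$

By Lemma 1, $\mu_{st}$ is the convolution of a law depending only on $s$ with a law depending only on $t$. Hence $\mu_{st}*\mu_{s't'}=\mu_{st'}*\mu_{s't}$, and the same holds with tildes. Subtracting gives

$$\Delta_{st}*\tilde\mu_{s't'}=\Delta_{st'}*\tilde\mu_{s't}+\mu_{st'}*\Delta_{s't}-\mu_{st}*\Delta_{s't'}.$$

Titchmarsh's theorem states that upper endpoints of supports add under convolution of nonzero compactly supported signed measures (Hörmander, 1983, Theorem 4.3.3). By Step 2, $\tilde m=m$. The support of the left side therefore ends at $x_0+m(s',t')$. The support of the right side ends no later than $x_0+\max\{m(s',t),m(s,t')\}$, which is smaller. This is a contradiction.

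Thus $h=\tilde h$ on $D$, and the latent training laws agree. Their characteristic functions are entire, so (2) gives $\mu_I^a=\tilde\mu_I^a$ for every $I$. These laws are supported in $D$, and hence $H_I^a=\tilde H_I^a$. ∎

## C Proof of Theorem 4

Each training survival curve has the form $L(\Lambda(y))$, where $L(z)=\mathbb Ee^{-zW}$ and $W$ has the conditional law of $e^{\sum_kf_k}$. This law has compact support in $(0,\infty)$. Consequently:

- $L$ is entire of order $1$, with $\log\|L\|_r=O(r)$;
- $L$ is bounded on every half-plane $\operatorname{Re}z\ge c$;
- $L$ maps $\mathbb R$ diffeomorphically onto $(0,\infty)$.

Take a second model with the same training distributions, and let $L_0,L_1$ correspond to two curves with no polynomial identity. Put $\varphi=\tilde L_0^{-1}\circ L_0$, so that $\tilde\Lambda=\varphi\circ\Lambda$. Then $L_1=\tilde L_1\circ\varphi$ on $[0,\infty)$, and by analyticity on $\mathbb R$. Apply Lemma 2 to $(L_0,L_1)$ and $(\tilde L_0,\tilde L_1)$, translating the variable of $G$ so that $u(0)=0$.

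*The function $u$ is a polynomial.* Otherwise $G_0$ has order zero by (F1). As in Case 2 of Appendix A.3, applied on $[0,\infty)$, $u(x)$ converges to a zero $w$ of $G_0$ as $x\to+\infty$. This zero has finite multiplicity and $L_0$ decays exponentially, so $u-w$ decays exponentially.

Any two polynomials in one variable satisfy a nonzero polynomial identity, so some $G_i$ is not a polynomial. It satisfies $\|G_i\|_R\ge R^n$ for every $n$ and all large $R$. The inequality in (F1) then gives $\log\|u\|_r=o(r)$. By (F4), $u\equiv w$, a contradiction.

*The map $\varphi$ is linear.* If $\deg u\ge2$, the mean of the roots of $u-v$ does not depend on $v\in\mathbb C$. Some fixed half-plane $\operatorname{Re}z\ge c$ is then mapped by $u$ onto $\mathbb C$. This makes $G_0$ bounded, which is impossible. So $u$ is affine and $G_0$ has order $1$. By (F1), $\tilde u$ is a polynomial, and it is affine by the same argument. Since $\varphi(0)=0$, we obtain $\tilde\Lambda=b\Lambda$ for some $b>0$.

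By uniqueness of Laplace transforms, every training law of $\sum_k\tilde f_k$ is that of $\sum_kf_k$ shifted by $-\log b$. These laws have entire characteristic functions, so Lemma 1 with $U=0$ extends the relation to every regime. The shift cancels the factor $b$ in (4), and hence $H_I^a=\tilde H_I^a$.

Finally, we verify the sufficient condition stated after the theorem. Let $w_i$ be the lower endpoint of the support of $W_i$, so that $\log L_i(x)=-w_ix+o(x)$. If $w_1/w_0$ is irrational, distinct monomials in $L_0,L_1$ decay at distinct exponential rates, and no polynomial identity can hold. Every uncountable set of positive numbers contains such a pair. ∎

## D Proof of Proposition 2

The space $\Theta$ is compact and metrizable in the weak topology. The function $F_I^\theta(x)$ is jointly continuous and strictly increasing in $x$, and it lies between $\Phi(x-K\beta)$ and $\Phi(x+K\beta)$. Hence $(\theta,v)\mapsto R_I^\theta(v)$ extends continuously to $\Theta\times[0,1]$. The curves therefore have a common modulus of continuity $\omega$.

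By the Dvoretzky–Kiefer–Wolfowitz inequality, $\|\hat H_J-H_J^a\|_\infty\le t$ for all $|J|\le1$ with the stated probability. The true parameter $\theta$ satisfies $H_I^a=R_I^\theta\circ H_\emptyset^a$, so on this event its criterion value is at most $t+\omega(t)$. The same bound holds for $\hat\theta$. Since $H_\emptyset^a$ takes every value in $(0,1)$,

$$\max_j\|R_j^{\hat\theta}-R_j^\theta\|_\infty\le2t+2\omega(t).$$

Step 2 of Appendix A.4 shows that $R_j^{\theta'}=R_j^{\theta}$ for all $j$ implies $R_I^{\theta'}=R_I^{\theta}$ for all $I$. By compactness of $\Theta^2$, the quantity

$$\omega'(\delta)=\sup\Big\{\max_I\|R_I^{\theta'}-R_I^\theta\|_\infty:\ \theta,\theta'\in\Theta,\ \max_j\|R_j^{\theta'}-R_j^\theta\|_\infty\le\delta\Big\}$$

tends to $0$ as $\delta\to0$. The proposition follows with $\Omega(t)=\omega(t)+\omega'(2t+2\omega(t))$. ∎
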